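# Hoarding and Stability in Repeated Matching Markets with Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching market without transfers may have no stable matching when hospitals view students as complements. This paper shows that repetition restores stability if hospitals are able to hoard, that is, to take on students they do not want. Long-lived hospitals with arbitrary strict preferences meet a new generation of students in every period, and each student cares only about her own hospital. If every hospital either has no hard quota or has substitutable preferences, then a self-enforcing matching process exists when hospitals are sufficiently patient. Hoarding may be arbitrarily costly, and it never occurs on path. Under hard quotas, the capacity that guarantees existence is quadratic in the size $q$ of the largest team a hospital ever wants, and does not depend on the size of the market. Quotas above $20q^2$ suffice for patient hospitals. For $q\ge100$ and any quota between $q$ and $q^2/100$, some two-hospital market has no self-enforcing matching process at any discount factor.

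## 1 Introduction

A residency program often needs a group of residents. A rotation may be worth running only if enough residents can share it, and a resident with one skill may be useful only alongside a resident with another. Such complementarities are a basic obstacle for matching clearing houses. The classical existence theorems assume that hospitals treat students as substitutes (Kelso and Crawford, 1982; Roth and Sotomayor, 1990). Without this assumption, even a market with two hospitals and two students may have no stable matching.

That conclusion concerns a market that meets once. Liu (2023) observed that hospitals return to the market every year while students do not, and defined *self-enforcing matching processes* as the corresponding notion of stability. In his model preferences are responsive, so existence follows from repeating a static stable matching. Liu, Wang and Zhang (2023) then showed that patience delivers existence under arbitrary complementarities if wages can be set freely. Their argument uses wages in an essential way: a high enough wage lets any firm keep any worker away from a rival.

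A residency match cannot do this. It takes salaries as given, and a student who prefers one hospital to another cannot be paid to change her mind. The goal of this paper is to determine whether repetition can restore stability with neither substitutes nor transfers.

We find that it can, and that the answer turns on a feature that is irrelevant in static matching: whether a hospital is *able* to hire students it does not want. We call this hoarding. Static stability does not distinguish a group that a hospital cannot hire from a group that it would rather not hire, since no stable matching assigns either. In a repeated market, the second kind of group can be used to discipline rivals.

**Existence without Substitutes.** Theorem 1 shows that a self-enforcing matching process exists for patient hospitals whenever every hospital has room to hold all applicants whom it might later want. A hospital without a hard quota satisfies this condition for every strict preference, however much it dislikes over-hiring. A hospital with substitutable preferences satisfies it for every quota. The two kinds of hospitals may be mixed in one market.

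The process comes from a variant of deferred acceptance, and it has two states. In the normal state, the clearing house draws a matching from a fixed lottery, and no hospital hires a student it would like to dismiss. Any deviation starts a temporary spell of hoarding. The clearing house does not need to know who deviated, and hospitals cannot gain by deviating together.

**Hard Quotas.** When the hypothesis of Theorem 1 fails, how much room is needed? Suppose no hospital ever wants more than $q$ students. Theorem 2 shows that quotas above $20q^2$ guarantee existence for patient hospitals with arbitrary strict preferences, regardless of the numbers of hospitals and students. Theorem 3 shows that the quadratic order cannot be improved. With quotas as large as $q^2/100$, existence can fail at every discount factor.

The main step toward Theorem 2 is a combinatorial result. Suppose each hospital, considered alone, can obtain a satisfactory team no matter which students its rivals hoard. If the rivals' capacities are large enough, then all hospitals can obtain satisfactory teams at the same time.

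### 1.1 Related Literature

First, this paper builds on work that combines repeated and cooperative games. The model, the solution concept and the one-shot deviation principle are from Liu (2023). The removal of closed groups of hospitals in Section 3 extends the iterative removal behind his top coalition sequence. Liu, Wang and Zhang (2023) is the closest existence result. It allows peer effects and arbitrary quotas, but it needs unbounded transfers; its punishments already take workers off the market, by overpaying them. Ali and Liu (2026) obtain existence in general repeated coalitional games when the stage game has a nonempty core, or when players are patient and some feasible payoff strictly exceeds all the relevant minmax payoffs. Neither condition need hold here. The punishments that we use have the forms introduced by Abreu (1986) and Fudenberg and Maskin (1986). The new task is to find something for them to sustain.

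Second, the paper relates to static matching with complementarities. Positive results there restrict preferences (Pycia, 2012; Rostek and Yoder, 2020; Huang, 2023), take the market to be large (Azevedo and Hatfield, 2018; Che, Kim and Kojima, 2019), or perturb capacities (Nguyen and Vohra, 2018). Spare capacity matters here too, but it is used only after deviations. Our algorithm builds on Gale and Shapley (1962) and on the cumulative offer process of Hatfield and Milgrom (2005). Running such an algorithm with an auxiliary substitutable rule is reminiscent of Hatfield and Kominers (2015), although our auxiliary rule need not produce a stable matching.

Third, the results on quotas draw on combinatorics. The proof of Theorem 2 ends with an alternating-tree argument in the style of Haxell (1995), with a bound on branching as in Annamalai (2018). With two hospitals, the underlying question is a version of a problem on certificates of Boolean functions studied by Balodis et al. (2023), for which a quadratic upper bound is known. The set system in the proof of Theorem 3 is a two-sided version of the construction by which Pabbaraju (2026) attained that bound.

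## 2 Example

There are two hospitals and two students. Hospital $f_1$ has two seats and needs both students. Hospital $f_2$ has one seat. An empty hospital receives $0$, and both students prefer any job to unemployment.

| | $\{w_1,w_2\}$ | $\{w_1\}$ | $\{w_2\}$ |
|---|---|---|---|
| $u_{f_1}$ | $2$ | $-1$ | $-2$ |
| $u_{f_2}$ | infeasible | $3$ | $1$ |

Student $w_1$ prefers $f_1$, and student $w_2$ prefers $f_2$.

**No Static Stable Matching.** Hospital $f_1$ will not keep a lone student. If it has both, $f_2$ poaches $w_2$. If it has neither, then $f_2$ must have $w_1$, since otherwise it would hire her. But then $f_1$ can hire both students.

**A Self-Enforcing Matching Process.** In the normal state, a fair coin decides whether $f_1$ hires both students or $f_2$ hires $w_1$. The other hospital hires nobody. Expected payoffs are $(1,3/2)$. Any deviation leads to a hoarding state, in which $f_1$ hires $w_1$ and $f_2$ hires $w_2$, for payoffs $(-1,1)$. After each period of compliance in this state, the market returns to normal with probability $1/4$.

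Measured in current payoffs, leaving the normal state costs the two hospitals
$$\frac{\delta}{1-3\delta/4}\,\Big(2,\tfrac12\Big),$$
which is at least $(4,1)$ when $\delta\ge4/5$. Their gains from poaching are at most $2$ and $1$. In the hoarding state, each student is at her favorite hospital, so nobody can be poached. Hospital $f_1$ could gain $1$ by dismissing $w_1$. It would then forfeit this period's chance of a return to normal, which is worth at least $4/4=1$. The process is therefore self-enforcing for $\delta\ge4/5$.

**The Role of Quotas.** Now let both hospitals have three seats. Students $x_0,\dots,x_3$ prefer $f_1$, students $y_0,\dots,y_3$ prefer $f_2$, and all accept both hospitals. With indices modulo $4$,
$$f_1\text{ wants one of the sets }\{y_i,x_i,x_{i+1}\},\qquad f_2\text{ wants one of the sets }\{x_j,y_{j+1},y_{j+2}\}.$$
A wanted set is worth strictly between $1$ and $2$. Every other nonempty set has negative value.

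Whatever is recommended, some $y_i$ is not at $f_2$, so $f_1$ can hire a wanted set. The same holds for $f_2$. Each hospital can therefore secure more than $1$ in every period. However, their wanted sets always overlap: they share $x_j$ if $j\in\{i,i+1\}$, and they share $y_i$ otherwise. Total payoffs are thus always below $2$, and no self-enforcing process exists at any discount factor.

Give each hospital a fourth seat. Now $f_1$ can hold all the $x$'s and $f_2$ can hold all the $y$'s, which leaves neither hospital a wanted set. With this threat, patient hospitals can sustain a coin toss over who hires.

**Takeaway.** The fourth seat restores stability, although neither hospital ever wants to fill it. Section 3 shows that enough room always has this effect. Section 4 determines the order of magnitude of the room required.

## 3 Repeated Matching with Complementarities

### 3.1 Model

The model is that of Liu (2023), without the assumption of responsive preferences.

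**Players.** There is a finite set $\mathcal F$ of long-lived hospitals with common discount factor $\delta\in[0,1)$. In every period, a new copy of a finite set $\mathcal W$ of students enters the market and stays for one period. Student $w$ has a strict preference $\succ_w$ over hospitals and being unmatched. Let $A_f$ be the set of students who prefer $f$ to being unmatched.

Hospital $f$ has a quota $Q_f\ge1$. A set of students is *feasible* for $f$ if it has at most $Q_f$ members. We say that $f$ has *no hard quota* if $Q_f\ge|\mathcal W|$. The utility $u_f$ assigns distinct real numbers to distinct feasible sets, with $u_f(\emptyset)=0$. It is otherwise unrestricted.

Let $C_f(A)$ be the best feasible subset of $A$ for $f$. Then
$$C_f(B)\subseteq A\subseteq B\quad\Longrightarrow\quad C_f(A)=C_f(B).\tag{1}$$
A *team* of $f$ is a set $T\subseteq A_f$ with $C_f(T)=T$, so that $f$ does not wish to dismiss any of its members. The empty set is a team, and so is $C_f(A)$ for every $A\subseteq A_f$.

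**Stage Game.** A matching $m$ gives each hospital a feasible set $m(f)$, and these sets are disjoint. Write $m(w)$ for the assignment of student $w$, and $u_f(m)$ for $u_f(m(f))$. For a lottery $\lambda$ over matchings, $u_f(\lambda)$ is expected utility. Let $M^\circ$ be the set of matchings with $m(f)\subseteq A_f$ for all $f$. A *team matching* gives every hospital a team.

When $m\in M^\circ$ is recommended, the students available to $f$ and its best payoff from them are
$$D_f(m)=\{w: f\succeq_w m(w)\}\subseteq A_f,\qquad b_f(m)=u_f\big(C_f(D_f(m))\big).$$
Hospital $f$ can deviate with any feasible $S\subseteq D_f(m)$. The resulting matching $[m,(f,S)]$ gives $S$ to $f$, and gives $m(g)\setminus S$ to every $g\ne f$.

**Repeated Game.** Each period begins with an independent public draw from the uniform distribution on $[0,1]$. An ex post history $h$ lists the past draws, the past realized matchings and the current draw. A *matching process* $\mu$ recommends a matching $\mu(h)$ at every such history. Let $U_f(h)$ be the expected discounted average payoff of $f$ when $\mu$ is followed from $h$ on. Let $U_f(h,m')$ be the corresponding value from the next period on, if $m'$ is realized at $h$.

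A *deviation plan* for $f$ selects a feasible subset of $D_f(\mu(h))$ at every $h$. Processes and plans are measurable.

**Definition 1.** A matching process $\mu$ is *self-enforcing* if, at every ex post history $h$, we have $\mu(h)\in M^\circ$ and no hospital $f$ has a deviation plan that yields more than $U_f(h)$.

**Lemma 1** (One-shot deviations; Liu, 2023). *A process $\mu$ with values in $M^\circ$ is self-enforcing if*
$$(1-\delta)u_f(m')+\delta U_f(h,m')\le U_f(h)\tag{2}$$
*for every $h$, every $f$, and every $m'$ that $f$ can produce by deviating from $\mu(h)$.*

This follows by iterating (2) along a deviation plan, since payoffs are bounded. It uses no restriction on preferences.

### 3.2 Deferred Acceptance with Hoarding

Deferred acceptance fails under complementarities because a hospital may regret a rejection once a complementary student applies. We therefore let hospitals hold applicants whom they do not currently want.

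**Definition 2.** A *holding rule* for $f$ is a map $H_f:2^{\mathcal W}\to2^{\mathcal W}$ such that, for all $A\subseteq B$:

1. $C_f(A)\subseteq H_f(A)\subseteq A$ and $|H_f(A)|\le Q_f$;
2. if $w\in A\setminus H_f(A)$, then $w\notin H_f(B)$.

**Observation 1.** *Hospital $f$ has a holding rule in each of the following cases.*

1. *It has no hard quota. Take $H_f(A)=A$.*
2. *Its preferences are substitutable, meaning that $C_f$ itself satisfies condition 2. Take $H_f=C_f$.*
3. *$C_f$ satisfies condition 2 for all students outside a set $K$, and $|C_f(A)|+|K|\le Q_f$ for all $A$. Take $H_f(A)=C_f(A)\cup(A\cap K)$.*

A hospital will hoard only if it is promised something better later. Some hospitals have nothing to gain from such promises, and the algorithm must excuse them.

**Definition 3.** A set $G$ of hospitals is *closed* at a matching $m$ if
$$m(f)=C_f\Big(A_f\setminus\bigcup_{g\in G\setminus\{f\}}m(g)\Big)\quad\text{for every }f\in G.$$

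A member of a closed group can improve only by taking students from another member. When there is no closed group, taking turns makes every hospital strictly better off.

**Lemma 2.** *Let $m^0$ be a team matching, and let $E\subseteq\mathcal F$ have no nonempty subset that is closed at $m^0$. For every $\eta>0$, there is a lottery $\lambda$ over team matchings with $\lambda(m^0)\ge1-\eta$ and $u_f(\lambda)>u_f(m^0)$ for all $f\in E$.*

**Definition 4.** *Deferred acceptance with hoarding* keeps track of the set $O_f$ of all students who have applied to $f$. An *unsettled* hospital holds $H_f(O_f)$. A *settled* hospital holds a fixed team $S_f$ and nobody else. Initially every $O_f$ is empty and every hospital is unsettled.

1. *Applications.* While some student is held by no hospital and has not applied to all her acceptable hospitals, she applies to the best one she has not yet tried.
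2. *Settlement.* Consider the submarket obtained by deleting the settled hospitals and their teams. Let $m^0$ give each remaining hospital $C_f(O_f)$. If a nonempty set $G$ is closed at $m^0$ in this submarket, settle every $f\in G$ with $S_f=m^0(f)$ and return to step 1. Otherwise, stop.

The final holdings form the *hoarding matching* $\underline m$.

### 3.3 Existence

A lottery $\lambda$, a matching $\underline m$ and a number $\rho\in(0,1)$ define a *two-state process*. It starts in the normal state, where the recommendation is drawn from $\lambda$. In the hoarding state, the recommendation is $\underline m$. Any departure from a recommendation leads to the hoarding state in the next period. After compliance, the normal state persists, and the hoarding state switches to the normal state with probability $\rho$.

We also allow a stronger kind of deviation. A *joint deviation plan* replaces each recommendation $m$ by any matching $m'$ with $m'(f)\subseteq D_f(m)$ for all $f$. It may involve any number of hospitals over any number of periods, as long as each student who takes a new job prefers it to her recommended assignment.

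**Theorem 1.** *Suppose every hospital has a holding rule. There are a lottery $\lambda$ over team matchings, a number $\rho\in(0,1)$ and a number $\underline\delta<1$ such that the two-state process $(\lambda,\underline m,\rho)$ is self-enforcing for every $\delta\in(\underline\delta,1)$. For these discount factors, no joint deviation plan benefits any hospital at any history.*

In particular, if there are no hard quotas, patience guarantees existence for every profile of strict preferences.

The argument has three steps. First, no hospital can gain from poaching at $\underline m$, because it already holds its best set of available students. The single matching $\underline m$ therefore caps every unsettled hospital's payoff at $u_f(C_f(O_f))$. Second, the sets $C_f(O_f)$ of the unsettled hospitals are disjoint, so these caps can be attained together. Since no closed group remains, Lemma 2 gives a lottery that strictly exceeds all of them. Third, a settled hospital is never tempted to deviate, so it needs neither rewards nor punishments.

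The algorithm needs only $O(|\mathcal F|^3)$ evaluations of choice functions and $O(|\mathcal F||\mathcal W|)$ evaluations of holding rules. It also works when a match comes with terms, such as a specialty or a salary from a finite scale.

**Corollary 1.** *Suppose each hospital and student can be matched under any of finitely many contracts. Each student signs at most one contract and strictly ranks her own contracts and unemployment. Each hospital has a strict utility over all sets of its contracts that involve distinct students. Then the conclusion of Theorem 1 holds, with teams read as sets of contracts.*

## 4 Hard Quotas

### 4.1 The Setup

Let $q_f$ be the size of the largest team of $f$, or $1$ if its only team is empty. Let $q=\max_fq_f$. Thus $q_f$ bounds how many students $f$ wants, whereas $Q_f$ bounds how many it can take.

A holding rule may need far more than $q_f$ seats. Suppose the nonempty teams of $f$ are $n$ disjoint pairs $\{a_i,b_i\}$. If $a_1,\dots,a_n$ apply, a holding rule must keep all of them, although $q_f=2$. Theorem 1 therefore leaves open whether the required room grows with the market.

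To study this question, define the minmax payoff
$$v_f=\min_{m\in M^\circ}b_f(m).$$
Hospital $f$ can secure $v_f$ in every period by choosing its best available set. A self-enforcing process can thus exist only if some lottery gives every hospital at least $v_f$. The three-seat market in Section 2 fails this test.

### 4.2 How Much Room Is Needed?

**Theorem 2.** *Suppose $Q_f>20\,q\,q_f$ for every hospital $f$. There are a lottery $\lambda$ over team matchings and a number $\underline\delta<1$ such that, for every $\delta\in(\underline\delta,1)$, some self-enforcing matching process draws from $\lambda$ in every period on path.*

The hypothesis holds if all quotas exceed $20q^2$. It does not involve the number of hospitals, students or teams.

The difficulty is that the payoffs $v_f$ are now enforced by different matchings for different hospitals. No single matching displays disjoint teams that attain them. We deduce that such teams exist from the fact that no hospital can be kept from all of its own.

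**Definition 5.** Let $\mathcal G_f$ be a family of teams of $f$. A *blockade* of $\mathcal G_f$ consists of disjoint sets $B_g\subseteq A_f$, for $g\ne f$, such that $|B_g|\le20\,q\,q_g$, every student in $B_g$ prefers $g$ to $f$, and $\bigcup_gB_g$ meets every team in $\mathcal G_f$.

**Lemma 3.** *For each hospital $f$, let $\mathcal G_f$ be a family of its teams that has no blockade. Then there are pairwise disjoint teams $T_f\in\mathcal G_f$, one for each hospital.*

Here is the intuition. A hospital that cannot be blockaded can randomize over its teams so that it rarely relies on any given student who prefers a rival. It may still rely heavily on students who prefer it. But whenever two hospitals claim the same student, she prefers one of them, so the conflict can be charged to the other. Conflicts are therefore rare on average. An exchange argument then removes them altogether.

The next result shows that quadratic room is sometimes necessary.

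**Theorem 3.** *Let $q\ge100$ and $Q$ be integers with $q\le Q\le q^2/100$. There is a market with two hospitals, each with quota $Q$ and with no team larger than $q$, that has no self-enforcing matching process for any $\delta\in[0,1)$.*

As in Section 2, every nonempty team of one hospital overlaps every nonempty team of the other, yet neither hospital has enough seats to shut the other out. Together, Theorems 2 and 3 show that the quota needed to guarantee existence, over all markets with teams of size at most $q$, is $\Theta(q^2)$.

Neither existence theorem depends on successive generations being identical.

**Corollary 2.** *Suppose each period's stage market is drawn independently from a fixed distribution with finite support, and is publicly observed. If every market in the support satisfies the hypothesis of Theorem 1 or of Theorem 2, then a self-enforcing matching process exists when hospitals are sufficiently patient.*

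## 5 Conclusion

In a repeated matching market, stability does not require substitutes, transfers or a large number of participants. It is enough that hospitals are patient and have room to hoard. The room is never used on path, and the amount needed is governed by the size of teams rather than the size of the market.

The assumption that students do not care about their colleagues cannot be dropped. Suppose students will work at $f_1$ only as the pair $\{w_1,w_2\}$ or $\{w_3,w_4\}$, and at $f_2$ only as the pair $\{w_1,w_3\}$ or $\{w_2,w_4\}$. Let $w_1$ and $w_4$ prefer $f_1$, let the other two prefer $f_2$, and let each pair be worth strictly between $1$ and $2$ to its hospital. Whichever pair one hospital is given, the other can attract a pair of its own. But the two can never both have one, so no process is self-enforcing. Here it is the students who make hoarding impossible.

Several questions remain. The thresholds $\underline\delta$ above depend on the market, and it would be useful to know when they can be bounded independently of its size. The constants $20$ and $1/100$ are far apart. Finally, we have not treated markets in which some hospitals satisfy only the hypothesis of Theorem 1 and others satisfy only that of Theorem 2.

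## A Appendix

Throughout, $Z>0$ is an upper bound on the difference between any two stage payoffs of any one hospital.

### A.1 Proof of Lemma 2

No nonempty subset of $E$ is closed. We can therefore list $E$ as $f_1,\dots,f_k$ so that $f_i$ violates the condition in Definition 3 for $G=\{f_i,\dots,f_k\}$. Put
$$T_i=C_{f_i}\Big(A_{f_i}\setminus\bigcup_{j>i}m^0(f_j)\Big).$$
The set being chosen from contains $m^0(f_i)$, and $T_i\ne m^0(f_i)$. Hence $u_{f_i}(T_i)>u_{f_i}(m^0)$.

Let $m^i$ give $T_i$ to $f_i$, give $m^0(f_j)$ to $f_j$ for $j>i$, and leave all other hospitals empty. This is a team matching. Let $\lambda$ put probability $\varepsilon^i$ on $m^i$ for $1\le i\le k$, and the rest on $m^0$. Hospital $f_i$ has the same team in $m^0,\dots,m^{i-1}$, so
$$u_{f_i}(\lambda)-u_{f_i}(m^0)\ge\varepsilon^i\big[u_{f_i}(T_i)-u_{f_i}(m^0)\big]-Z\sum_{j>i}\varepsilon^j.$$
For small $\varepsilon>0$, this is positive for every $i$, and $\lambda(m^0)\ge1-\eta$. ∎

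### A.2 Proof of Theorem 1

**Lemma 4.** *Deferred acceptance with hoarding terminates, and the following hold at termination.*

1. *$\underline m\in M^\circ$, and $D_f(\underline m)=O_f$ for every $f$.*
2. *If $m\in M^\circ$ gives every settled hospital $g$ its team $S_g$, then $b_f(m)=u_f(S_f)$ for every settled $f$.*

*Proof.* Each student applies to each hospital at most once, and each hospital is settled at most once. So the algorithm terminates.

An applicant whom $f$ does not hold is never held by $f$ later. Before settlement, this follows from condition 2 of Definition 2. At settlement, the holding shrinks to $C_f(O_f)\subseteq H_f(O_f)$, and afterward it is fixed. A student applies only when nobody holds her, so only the last hospital to which she applied can hold her. The holdings thus form a matching in $M^\circ$ at all times. Since $C_f(O_f)\subseteq H_f(O_f)$, each $m^0$ in step 2 is a team matching of the submarket.

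A held student has applied to exactly the hospitals she weakly prefers to her holder. At termination, any other student has applied to all her acceptable hospitals. This proves part 1.

For part 2, consider the moment when $f$ is settled as a member of $G$. Let $O$ be its set of applicants at that moment. Let $N$ be the union of $S_g$ over all $g\ne f$ that belong to $G$ or were settled earlier. Put $P=A_f\setminus N$ and $B=P\cup O$. Closedness gives $C_f(P)=S_f$.

At that moment, each student in $N$ is held by the hospital that has her in $m$. If she belongs to $D_f(m)$, she prefers $f$ to that hospital, so she has already applied to $f$. Hence $D_f(m)\subseteq B$.

The students in $B\setminus P=O\cap N$ are held by other hospitals, so they are not in $H_f(O)$. By condition 2 they are not in $H_f(B)$, and hence not in $C_f(B)$. Thus $C_f(B)\subseteq P\subseteq B$, and (1) gives $C_f(B)=S_f$. Since $S_f\subseteq D_f(m)\subseteq B$, another application of (1) gives $C_f(D_f(m))=S_f$. ∎

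**The lottery.** Apply Lemma 2 to the final submarket and its matching $m^0$, with $E$ the set of all unsettled hospitals. Add the settled hospitals and their teams to each matching in the resulting lottery, and call the result $\lambda$.

For an unsettled $f$, write $x_f=u_f(\lambda)$ and $y_f=u_f(\underline m)$. By Lemma 2 and part 1 of Lemma 4,
$$x_f>u_f(C_f(O_f))=b_f(\underline m)\ge y_f.\tag{3}$$
Choose $\rho\in(0,1)$ with $\rho Z<x_f-y_f$ for every unsettled $f$.

**Incentives.** We verify (2) for every hospital $f$, every recommendation $m$, and every matching $m'$ with $m'(f)\subseteq D_f(m)$. It holds with equality when $m'=m$, so let $m'\ne m$.

A settled hospital has continuation value $u_f(S_f)$ at every history. By part 2 of Lemma 4, its current payoff cannot exceed this value. So (2) holds.

An unsettled hospital has value $x_f$ in the normal state. Its value $V_f$ in the hoarding state solves $V_f=(1-\delta)y_f+\delta[\rho x_f+(1-\rho)V_f]$, so
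$$x_f-V_f=\frac{(1-\delta)(x_f-y_f)}{1-\delta+\delta\rho}.$$
In the normal state, a departure raises its stage payoff by at most $Z$ and lowers its continuation value by $x_f-V_f$. In the hoarding state, a departure raises its stage payoff by at most $b_f(\underline m)-y_f$ and lowers its continuation value by $\rho(x_f-V_f)$. Hence (2) holds if
$$Z\le\frac{\delta(x_f-y_f)}{1-\delta+\delta\rho}\qquad\text{and}\qquad b_f(\underline m)-y_f\le\frac{\delta\rho(x_f-y_f)}{1-\delta+\delta\rho}.$$
As $\delta\to1$, the right sides converge to $(x_f-y_f)/\rho$ and $x_f-y_f$. By the choice of $\rho$ and by (3), both inequalities hold for all $\delta$ close to $1$.

Lemma 1 shows that the process is self-enforcing. We have verified (2) for every matching that a joint deviation can produce, so iterating it along a joint deviation plan proves the last claim. ∎

**Number of evaluations.** Step 2 can be carried out by starting with all unsettled hospitals and repeatedly dropping one that violates Definition 3 for the current set. The set that remains is closed. It also contains every closed set $G$: by (1), no member of $G$ violates the condition for a superset of $G$. Each round therefore takes $O(|\mathcal F|^2)$ evaluations of choice functions. There are at most $|\mathcal F|+1$ rounds and at most $|\mathcal F||\mathcal W|$ applications.

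### A.3 Proof of Lemma 3

An empty family has a trivial blockade, so every $\mathcal G_f$ is nonempty. Put $k_g=20\,q\,q_g$.

**Step 1: Randomizing over teams.** Fix $f$. For $g\ne f$, let $W_g=\{w\in A_f:g\succ_wf\}$. Let $\Pi$ be the compact convex set of nonnegative arrays $z=(z_{wg})_{g\ne f,\,w\in W_g}$ with $\sum_wz_{wg}\le k_g$ for each $g$. Write $z(w)=\sum_gz_{wg}$.

We claim that for each $z\in\Pi$, some $T\in\mathcal G_f$ has $\sum_{w\in T}z(w)<q$. Suppose not. Teams have at most $q$ members, so $N=\{w:z(w)\ge1\}$ meets every team in $\mathcal G_f$. For each $N'\subseteq N$,
$$|N'|\le\sum_{w\in N'}z(w)\le\sum_{g:\,W_g\cap N'\ne\emptyset}k_g.$$
By Hall's theorem, $N$ can be partitioned into sets $B_g\subseteq W_g$ with $|B_g|\le k_g$. This is a blockade, a contradiction.

By the minimax theorem, there is a distribution $p_f$ on $\mathcal G_f$ such that
$$\max_{z\in\Pi}\sum_w\pi_f(w)z(w)<q,\qquad\text{where }\ \pi_f(w)=\sum_{T\ni w}p_f(T).$$
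Let $a_{fg}=\max_{w\in W_g}\pi_f(w)$, with $a_{fg}=0$ if $W_g$ is empty. The maximum over $\Pi$ equals $\sum_{g\ne f}k_ga_{fg}$. Therefore
$$\sum_{g\ne f}q_g\,a_{fg}<\frac1{20}\qquad\text{for every }f.\tag{4}$$

**Step 2: Safe offers.** An *offer* of $f$ is a pair $(f,T)$ with $T\in\mathcal G_f$. Its *weight* is $p_f(T)$. Two offers *conflict* if they come from different hospitals and share a student. An offer $(g,T')$ *beats* $(f,T)$ if some student in $T\cap T'$ strictly prefers $g$ to $f$. When two offers conflict, at least one beats the other.

Fix an offer $(g,T')$ and a hospital $f\ne g$. The offers of $f$ that it beats have total weight at most
$$\sum_{w\in T':\,g\succ_wf}\pi_f(w)\le q_g\,a_{fg}.\tag{5}$$

Let $e(f,T)$ be the total weight of all offers that beat $(f,T)$. Exchanging the order of summation and using (5) and (4),
$$\sum_Tp_f(T)\,e(f,T)\le\sum_{g\ne f}\sum_{T'}p_g(T')\,q_ga_{fg}<\frac1{20}.$$
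Call an offer *safe* if $e(f,T)\le1/8$. By Markov's inequality, each hospital's safe offers have total weight greater than $3/5$.

*Claim.* Let $s\ge1$, and let $R'$ be a set of at least $2s/3$ hospitals. Let $\mathcal D$ be a set of at most $2s$ safe offers, with at most four from any one hospital. Then some safe offer of a hospital in $R'$ conflicts with no offer in $\mathcal D$.

To prove this, note from (4) and (5) that the offers of any one hospital that are beaten by a member of $\mathcal D$ have total weight less than $4/20$. So the safe offers of hospitals in $R'$ that no member of $\mathcal D$ beats have total weight greater than
$$\Big(\frac35-\frac15\Big)\frac{2s}3=\frac{4s}{15}.$$
The members of $\mathcal D$ are safe, so the offers that beat some member of $\mathcal D$ have total weight at most $2s/8<4s/15$. The claim follows.

**Step 3: Removing all conflicts.** A *packing* is a set of safe offers, at most one per hospital, no two of which conflict. It suffices to find a packing that serves every hospital. Suppose there is none. Take a largest set $F_0$ of hospitals served by a packing, and fix $r\notin F_0$.

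Let $\mathcal P$ be a packing that serves $F_0$, and let $o_1,\dots,o_k$ be a sequence of safe offers, with $k\ge0$. Let $Y_i$ be the set of offers in $\mathcal P$ that conflict with $o_i$. Let $R_i$ consist of $r$ and the hospitals with offers in $Y_1\cup\dots\cup Y_i$, so that $R_0=\{r\}$. Call the sequence a *search from* $\mathcal P$ if:

- (a) each $o_i$ comes from a hospital in $R_{i-1}$;
- (b) each $o_i$ conflicts with no member of $\{o_1,\dots,o_{i-1}\}\cup Y_1\cup\dots\cup Y_{i-1}$;
- (c) at most three of the $o_i$ come from any one hospital;
- (d) $Y_i\ne\emptyset$ for $i<k$.

The empty sequence is a search. By (b), the sets $Y_i$ are disjoint, so $k\le|F_0|+1$ by (d). There are thus finitely many searches. Choose $\mathcal P$ and a search from it so that the *signature*
$$(|Y_1|,\dots,|Y_k|,\infty)$$
is lexicographically smallest.

*Case 1: $k=0$ or $Y_k\ne\emptyset$.* Put $s=|R_k|=1+\sum_i|Y_i|\ge k+1$. Let $R'$ consist of the hospitals in $R_k$ that make at most two of the offers $o_i$. Then $|R'|\ge s-k/3\ge2s/3$. The set
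$$\mathcal D=\{o_1,\dots,o_k\}\cup Y_1\cup\dots\cup Y_k$$
has at most $2s$ members, with at most four from any hospital. The claim supplies an offer $o_{k+1}$ that extends the search. This replaces $\infty$ by a finite number in the signature, a contradiction.

*Case 2: $k\ge1$ and $Y_k=\emptyset$.* Then $o_k$ conflicts with nothing in $\mathcal P$. It cannot come from $r$, because $F_0$ is largest. By (a), its hospital has an offer $y\in Y_j$ for some $j<k$. Replacing $y$ by $o_k$ gives another packing $\mathcal P'$ that serves $F_0$.

By (b), $o_k$ conflicts with none of $o_1,\dots,o_j$. Since the $Y_i$ are disjoint, $y$ conflicts only with $o_j$ among these offers. So passing to $\mathcal P'$ leaves $Y_1,\dots,Y_{j-1}$ unchanged and removes one member from $Y_j$. Conditions (a)–(d) for $o_1,\dots,o_j$ depend on the packing only through $Y_1,\dots,Y_{j-1}$. Hence $o_1,\dots,o_j$ is a search from $\mathcal P'$ with a smaller signature, again a contradiction. ∎

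### A.4 Proof of Theorem 2

Let $W_f^*$ be the set of students in $A_f$ who prefer $f$ to every other hospital. They belong to $D_f(m)$ for every $m\in M^\circ$, so $v_f\ge u_f(C_f(W_f^*))\ge0$. Let
$$E=\{f: v_f=u_f(C_f(W_f^*))\}.$$

**Lemma 5.** *Under the hypothesis of Theorem 2, there is a team matching $m^0$ with $m^0(f)=C_f(W_f^*)$ for $f\in E$, and $u_f(m^0)>v_f$ for $f\notin E$.*

*Proof.* For $f\in E$, let $\mathcal G_f=\{C_f(W^*_f)\}$. This family has no blockade, since no student in $W_f^*$ prefers another hospital.

For $f\notin E$, let $\mathcal G_f$ consist of the teams worth strictly more than $v_f$. By the definition of $v_f$ and strictness, exactly one team $T$ is worth $v_f$. Since $f\notin E$, we have $T\not\subseteq W_f^*$. So some $w\in T$ prefers some hospital $g$ to $f$.

Suppose $\mathcal G_f$ has a blockade. Add $w$ to $B_g$, unless she is already in one of the blockading sets. Because $Q_g>20\,q\,q_g$, all these sets respect the quotas. Their members accept $f$, and hence accept the hospitals they prefer to $f$. Leaving $f$ empty, we obtain a matching $m\in M^\circ$. Now $D_f(m)$ contains neither $T$ nor any team in $\mathcal G_f$. So $b_f(m)<v_f$, a contradiction.

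No family has a blockade, and Lemma 3 gives $m^0$. ∎

The next lemma is the usual folk-theorem construction (Fudenberg and Maskin, 1986; Liu, 2023). We include the proof to confirm that it needs no restriction on preferences.

**Lemma 6.** *Let $\lambda$ be a lottery over $M^\circ$ with $u_f(\lambda)>v_f$ for all $f$. For all $\delta$ close to $1$, some self-enforcing process draws from $\lambda$ in every period on path.*

*Proof.* Write $x_f=u_f(\lambda)>0$. Choose $\eta\in(0,1)$ so that $\hat x_f=(1-\eta)x_f>v_f$ for all $f$. Let $\lambda^f$ draw from $\lambda$ and then, with probability $\eta$, leave the students of $f$ unmatched. It gives $\hat x_f$ to $f$, and $x_g$ to every $g\ne f$.

Take a matching that minimizes $b_f$, and let $m^f$ result from $f$'s best deviation from it. This deviation leaves $D_f$ unchanged. So $m^f\in M^\circ$ and $u_f(m^f)=b_f(m^f)=v_f$. Choose $L$ with $L(\hat x_f-v_f)>Z$ for all $f$.

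A deviator can be identified. If $[m,(f,S)]\ne m$, then either $f$ is the only hospital that gained a student, or no hospital gained one and $f$ is the only hospital whose set changed.

The process starts by drawing from $\lambda$ in every period. After any deviation by a hospital $f$, it recommends $m^f$ for $L$ periods and then draws from $\lambda^f$ forever. It ignores departures that no single hospital could have caused. A deviator's continuation value is thus $(1-\delta^L)v_f+\delta^L\hat x_f$. Consider a one-shot deviation by $f$.

- Suppose nobody has deviated, or the last deviator is another hospital. As $\delta\to1$, the payoff from compliance tends to $x_f$, and the payoff from deviation tends to $\hat x_f<x_f$.
- Suppose the process is drawing from $\lambda^f$. The gain is at most $(1-\delta)Z$, and the loss is $\delta(1-\delta^L)(\hat x_f-v_f)$. By the choice of $L$, the loss is larger for $\delta$ close to $1$.
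- Suppose $f$ is in its $L$ periods of punishment. It has no current gain, and a deviation only postpones the payoff $\hat x_f>v_f$.

There are finitely many constraints, so all of them hold for $\delta$ close to $1$. Lemma 1 completes the proof. ∎

We now prove the theorem by induction on the number of hospitals. It is trivial when there are none. Take $m^0$ from Lemma 5.

*Case 1: No nonempty subset of $E$ is closed at $m^0$.* Apply Lemma 2. For $f\in E$, we get $u_f(\lambda)>u_f(m^0)=v_f$. For $f\notin E$, we have $u_f(m^0)>v_f$, so $u_f(\lambda)>v_f$ when $\eta$ is small. Lemma 6 applies.

*Case 2: Some nonempty $G\subseteq E$ is closed at $m^0$.* Delete $G$ and the students whom $m^0$ assigns to $G$. Quotas are unchanged and team sizes cannot increase, so the submarket satisfies the hypothesis of the theorem. By induction, it has a process $\mu'$ of the required kind for all $\delta$ close to $1$.

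In the original market, always give each $f\in G$ the team $m^0(f)$. Match the remaining players according to $\mu'$, applied to the history restricted to the submarket. (In this restriction, a remaining student hired by a member of $G$ counts as unmatched.)

Every deleted student is always recommended to her first choice, so she is available to no other hospital. A hospital outside $G$ therefore has exactly the deviations and continuation values that it has under $\mu'$. For $f\in G$ and every recommendation $m$,
$$D_f(m)\subseteq A_f\setminus\bigcup_{g\in G\setminus\{f\}}m^0(g).$$
By closedness, no deviation ever gives $f$ more than the constant payoff $u_f(m^0)$ that it receives by complying. The extended process is self-enforcing, and on path it draws from a fixed lottery over team matchings. ∎

### A.5 Proof of Theorem 3

The construction adapts that of Pabbaraju (2026). Let $n=\lfloor q/9\rfloor$. Since $q\ge100$,
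$$9n\le q\le Q\le\frac{q^2}{100}<\frac{(q-8)(q+1)}{81}\le n(n+1).\tag{6}$$

**Students.** There are disjoint groups $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, each with $2n$ students. Students in the groups $X_j$ prefer $f_1$, students in the groups $Y_i$ prefer $f_2$, and all accept both hospitals.

For each pair $(i,j)$, number the students of $Y_i$ from $1$ to $2n$, and do the same for $X_j$. Choose all these numberings independently and uniformly. For a nonempty subset $S$ of $Y_i$ or of $X_j$, let $r_{ij}(S)$ be the smallest number assigned to a member of $S$.

**Wanted sets.** For each $i$ and each $S\subseteq Y_i$ with $|S|=n$, hospital $f_1$ wants
$$T_1(i,S)=S\cup\bigcup_{j=1}^n\{x\in X_j:r_{ij}(\{x\})\le r_{ij}(S)\}.$$
For each $j$ and each $S'\subseteq X_j$ with $|S'|=n$, hospital $f_2$ wants
$$T_2(j,S')=S'\cup\bigcup_{i=1}^n\{y\in Y_i:r_{ij}(\{y\})\le r_{ij}(S')\}.$$

These two sets always intersect. If $r_{ij}(S')\le r_{ij}(S)$, then the lowest-numbered member of $S'$ belongs to $T_1(i,S)$. Otherwise, the lowest-numbered member of $S$ belongs to $T_2(j,S')$.

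**Sizes.** We have $|T_1(i,S)|=n+\sum_jr_{ij}(S)$, and the $n$ summands are independent. Since $S$ is half of its group, $\Pr(r_{ij}(S)>t)\le2^{-t}$ for every integer $t\ge0$. Comparison with a geometric random variable gives
$$\mathbb E\big[(3/2)^{r_{ij}(S)}\big]\le\sum_{t\ge1}(3/4)^t=3.$$
By Markov's inequality, $\Pr(|T_1(i,S)|>9n)\le3^n(2/3)^{8n}$. The same bound holds for $T_2(j,S')$.

There are at most $2n\binom{2n}{n}\le8^n$ wanted sets. The probability that any has more than $9n$ members is therefore at most
$$\big(24\,(2/3)^8\big)^n=(6144/6561)^n<1.$$
Fix numberings for which every wanted set has at most $9n$ members. By (6), all wanted sets are feasible.

**Payoffs.** Each hospital assigns distinct values in $(1,2)$ to its wanted sets, and distinct negative values to all other nonempty feasible sets. Every nonempty team is then a wanted set, so no team has more than $q$ members.

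Consider any $m\in M^\circ$. By (6), hospital $f_2$ has fewer than $n(n+1)$ students, so it has at most $n$ from some group $Y_i$. Then $D_{f_1}(m)$ contains an $n$-element subset $S$ of $Y_i$. It also contains every group $X_j$, and hence contains $T_1(i,S)$. Thus $v_{f_1}>1$, and by symmetry $v_{f_2}>1$.

A self-enforcing process would therefore give the two hospitals a total expected payoff above $2$. But in any matching, at most one of them has a wanted set, so their total payoff is below $2$. This contradiction holds for every $\delta$. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Read $A_f$, $O_f$, $m(f)$ and $D_f(m)$ as sets of contracts with $f$. In particular, $D_f(m)$ consists of the contracts that the student concerned weakly prefers to her assignment in $m$. Read the deletion of a student as the deletion of all her contracts, both in Definition 3 and in the proofs. Students propose acceptable contracts in order of preference, and an unsettled hospital holds every proposal it receives.

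A student proposes only when no proposal of hers is held, and a released proposal is never held again. So the holdings contain at most one contract per student, and part 1 of Lemma 4 holds as before.

For part 2, note that $f$ has rejected no proposal before it is settled. Consider a student in the team of another hospital settled no later than $f$. At that moment she has never proposed to $f$, so she prefers her contract to every contract with $f$. Thus $D_f(m)$ lies within the set from which $f$ chooses $S_f$ in Definition 3, and part 2 follows. The proof of Lemma 2 and the incentive calculation in Section A.2 are unchanged. ∎

**Corollary 2.** Let the stage market $\theta$ have probability $p_\theta>0$. Run a separate process for each $\theta$, which uses only the periods in which $\theta$ is drawn. A deviation in such a period affects only that period and later periods with the same market.

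The waiting times between these periods are independent and geometric, and they do not depend on play or on the public draws. The expected discount applied to the $j$th subsequent occurrence of $\theta$ is therefore $\delta_\theta^{\,j}$, where
$$\delta_\theta=\frac{\delta p_\theta}{1-\delta+\delta p_\theta}.$$
Hence the one-shot constraints are exactly those of the repeated market $\theta$ with discount factor $\delta_\theta$. As $\delta\to1$, each of the finitely many $\delta_\theta$ tends to $1$. Theorem 1 or Theorem 2 then supplies a self-enforcing process for every $\theta$. ∎
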